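# Cancellation and Its Limits in Quantile Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile difference-in-differences builds an effect curve from four quantile functions. The curve can be smooth even when the four distributions have atoms, gaps or heavy tails, because shared features cancel. We determine what this cancellation is worth statistically.

First, on an interior range of ranks, sampling noise is equivalent up to constants to an adversary who may move the curve anywhere inside a band. This holds for every pseudometric loss, every bounded class of curves with slopes of uniformly bounded variation, and every bound on the local spread of the outcomes that exceeds a floor of order $n^{-1/2}$.

Second, we give a rule for choosing the number of $L$-moments. At every population with finite variances, its risk is within a factor of order $\log n$ of the first-order risk of the best truncation. No estimator improves on this factor, while unbiased risk estimation can lose a power of $n$.

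Third, suppose outcomes have $p>2$ bounded moments, $p\ne4$, and the effect has smoothness $s>1-\gamma/2$, where $\gamma=\max\{1,4/p\}$. With parallel trends on $K_0$ $L$-moments, the minimax integrated squared error is of order $K_0^{-2s}+n^{-2s/(2s+\gamma)}$. Under full quantile parallel trends, the second term remains the rate for $0<p\le2$ and $s>0$, which includes outcomes with no mean.

## 1 Introduction

Distributional difference-in-differences asks how a treatment changes outcomes at each rank. Under additive quantile parallel trends, the answer is a signed sum of four observable quantile functions (Athey and Imbens, 2006). Standard theory for this sum assumes that each of the four is regular. Earnings, hours and medical spending often violate that assumption. It also concerns a nuisance, since researchers usually have views about the shape of the effect and not about the four distributions.

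Schindl, Fry, Gunsilius and Wasserman (2026), henceforth SFGW, expand the effect in the $L$-moments of Hosking (1990) and impose parallel trends one coefficient at a time. They observe that features shared by the four distributions cancel, so the effect may need far fewer coefficients than any one distribution does. This is a statement about approximation. Their guarantee for a selected truncation level concerns one quantile function with a finite expansion, and they study a second rule, based on estimated risk, by simulation. It remains open how accurately the effect can be estimated when only the effect is regular, and how many coefficients and restrictions this takes.

Several literatures come close.

- For one distribution, Wasserstein rates are given by Fournier and Guillin (2015), Bobkov and Ledoux (2019) and, for smooth densities, Niles-Weed and Berthet (2022).
- Bourarach, Heck and Patilea (2026) use $L$-moments to attain minimax rates for an average of many quantile functions. Their smoothness conditions are placed on the individual distributions.
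- Athey et al. (2023) study parametric effects with thick-tailed outcomes. Alvarez, Chiann and Morettin (2025) use many $L$-moments to fit parametric models.
- Doksum and Sievers (1976) and Chernozhukov et al. (2020) construct bands for quantile effects by inverting bands for distribution functions.

To our knowledge, none of these gives minimax theory for a nonparametric effect that is smoother than its marginals.

We supply such a theory. Theorem 1 reduces estimation on an interior range of ranks to a deterministic recovery problem. Theorem 2 is an oracle inequality for the number of $L$-moments that needs no sparsity, density or continuity. Theorem 3 gives the minimax rate along the spectrum of restrictions, and Theorem 4 gives the cost of adaptation.

The link between minimax risk and optimal recovery goes back to Donoho and Liu (1991) and Donoho (1994). The selection device is that of Lepski (1990) and Goldenshluger and Lepski (2011). Two ingredients are new. One is a construction that hides an arbitrary signed change in the effect inside a small shift of pre-period ranks. The other is a universal comparison between $L$-moment variances and quantile spacings.

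Section 2 develops the reduction, Section 3 treats the choice of $K$, and Section 4 gives the rates. Section 5 concludes. All proofs are in the supplementary material.

## 2 Sampling Noise as an Adversary

### 2.1 Setup

A population $P$ consists of four distributions $F_j$, indexed by group and period, with left-continuous quantile functions $Q_j$. The observable contrast is
$$\Delta=Q_{11}-Q_{10}-Q_{01}+Q_{00}.$$
We observe $n$ i.i.d. draws from each $F_j$. Write $Q_{jn}$ for the empirical quantile functions and $\Delta_n$ for their contrast. Our upper bounds allow any dependence between the four samples, so they cover panels. Our lower bounds use independent samples.

Let $\phi_k$ be the orthonormal shifted Legendre polynomial of degree $k-1$. Let $\Pi_K$ be the projection onto $\phi_1,\dots,\phi_K$, and put $R_K(g)=\|g-\Pi_Kg\|$. Unmarked norms are those of $L^2(0,1)$.

The quantile treatment effect on the treated is $\tau=Q_{11}-Q_{11}^0$, where $Q_{11}^0$ is the untreated counterfactual. The restriction $\mathcal L(1{:}K_0)$ of SFGW says that $\Pi_{K_0}\tau=\Pi_{K_0}\Delta$. We write $K_0=\infty$ for quantile parallel trends, that is, $\tau=\Delta$. Until Section 4 the target is $\Delta$.

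### 2.2 The Equivalence

Fix $a\in(0,1/10]$ and $\alpha\in(0,1/8]$. Put
$$I=[2a,1-2a],\qquad t=\sqrt{\log(8/\alpha)/(2n)},$$
and assume $t\le a/2$. For $u\in I$, the *local spread* of the population and its sample counterpart are
$$\rho_P(u)=\sum_j\{Q_j(u+2t)-Q_j(u-2t)\},\qquad \hat\rho(u)=\sum_j\{Q_{jn}(u+t)-Q_{jn}(u-t)\}.$$
The spread is $O(t)$ where the densities are bounded away from zero. It is of order one near a gap in the support.

Let $\mathcal C$ be a set of continuous functions on $I$, representing what is assumed about the effect. Define
$$\hat{\mathcal C}=\{g\in\mathcal C:\ |g-\Delta_n|\le\hat\rho+t\text{ on }I\}.$$
Let $\hat g$ be the first element of a fixed countable, uniformly dense subset of $\mathcal C$ that lies in $\hat{\mathcal C}$. If there is none, choose $\hat g$ arbitrarily.

For a pseudometric $d$ and a model $\mathcal P$, define the minimax error
$$\mathfrak M(\mathcal P)=\inf\Big\{r:\ \text{some estimator }\tilde g\text{ has }\sup_{P\in\mathcal P}\mathbb P_P\{d(\tilde g,\Delta)>r\}\le\alpha\Big\}.$$
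For a function $b$ on $I$, let $\mathcal P(\mathcal C,b)$ contain the populations with $\Delta|_I\in\mathcal C$ and $\rho_P\le b$. The deterministic analogue of $\mathfrak M$ is
$$\omega(b)=\sup\{d(g_0,g_1):\ g_0,g_1\in\mathcal C,\ |g_0-g_1|\le b\text{ on }I\}.$$
Finally, for $M\ge1$, let $\mathcal S_M$ contain the absolutely continuous $g$ on $I$ with $\sup|g|+\sup|g'|+\mathrm{TV}(g')\le M$, where TV is total variation.

**Theorem 1 (Equivalence with Adversarial Noise).**

1. *For every population with $\Delta|_I\in\mathcal C$, with probability at least $1-\alpha$, both $\Delta$ and $\hat g$ lie in $\hat{\mathcal C}$, and every $g\in\hat{\mathcal C}$ satisfies $|g-\Delta|\le2\rho_P+t$ on $I$.*

*Suppose further that $\mathcal C\subset\mathcal S_M$ and $b\ge520Mt/\sqrt a$ on $I$.*

2. *Let $g_0,g_1\in\mathcal C$ satisfy $|g_0-g_1|\le\sqrt a\,b/80$. Then two populations in $\mathcal P(\mathcal C,b)$ have contrasts $g_0$ and $g_1$ on $I$, and no test between them has both error probabilities at most $\alpha$.*
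3. *For every pseudometric $d$,*
$$\tfrac12\,\omega(\sqrt a\,b/80)\ \le\ \mathfrak M\{\mathcal P(\mathcal C,b)\}\ \le\ \omega(3b).$$

The class $\mathcal C$ need not be convex, and $b$ need not be regular. The estimator $\hat g$ uses neither $b$ nor $d$, so it attains the upper bound for all of them at once.

Part 2 is the substantive claim. In nonparametric regression, a deviation that is small at each point becomes detectable when it persists over many points. Here it does not. Any deviation within a fixed fraction of the band can be hidden, whatever its pattern of signs. The same conclusion applies to tests of pre-trends when $\Delta$ is a placebo contrast.

### 2.3 Consequences

If outcomes are only known to be bounded, the adversary has an $L^1$ budget. Let $\omega_1(x)$ be the supremum of $d(g_0,g_1)$ over pairs in $\mathcal C$ with $\int_I|g_0-g_1|\le x$.

**Corollary 1 (Bounded Outcomes).** *Let $\mathcal C\subset\mathcal S_M$ and $B\ge14M$. Let $\mathcal P$ contain all populations with outcomes in $[-B,B]$ and $\Delta|_I\in\mathcal C$. Then*
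$$\tfrac12\,\omega_1(\sqrt a\,Bt/10)\le\mathfrak M(\mathcal P)\le\omega_1(65Bt).$$

Minimax rates therefore reduce to interpolation inequalities. For Hölder classes, the condition on slopes can be dropped.

**Corollary 2 (Hölder Effects).** *Fix $a$ and $\alpha$, and let $\mathcal C$ be the unit Hölder ball of order $s$ on $I$.*

1. *For outcomes in $[-1,1]$, $s>0$ and $1\le q\le\infty$, the minimax error in $L^q(I)$ is of order $n^{-(s+1/q)/(2s+2)}$.*
2. *For 1-Lipschitz quantile functions and $s>1$, the minimax error for $\Delta'$ in $L^\infty(I)$ is of order $n^{-(s-1)/(2s)}$.*

For example, with bounded outcomes a Lipschitz effect can be estimated uniformly on $I$ at rate $n^{-1/4}$, and no faster. No density condition is needed.

## 3 Choosing $K$

### 3.1 An Oracle Inequality

We now turn to the full range $(0,1)$. Let $\nu=dQ$ be the Stieltjes measure of a quantile function. When $F$ has finite variance, the efficiency bound for its $k$th $L$-moment is (SFGW, Corollary 2)
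$$\sigma_k^2(F)=\iint\phi_k(x)\phi_k(y)(x\wedge y-xy)\,\nu(dx)\nu(dy).$$
Put $V_K(F)=\sum_{k\le K}\sigma_k^2(F)$ and $V_K=\sum_jV_K(F_j)$. Our benchmark is the first-order risk of the best truncation,
$$\mathcal O_n(P)=\inf_{K\ge1}\{R_K^2(\Delta)+V_K/n\}.$$
The variance of a $U$-statistic is at least that of its linear part. With independent samples, $\mathcal O_n$ is therefore no larger than the exact risk of the unbiased $K$-term estimator, for every $K\le n$.

Let $\vartheta(u)=2\arcsin\sqrt u$. Given $K$, put $N=10K$ and
$$u_i=\vartheta^{-1}(i\pi/N),\qquad A_i=[u_{i-1},u_i),\qquad d_i=\min\{i,N+1-i\}.$$
Define
$$\|e\|_{(K)}^2=\sum_{i=3}^{N-2}\frac1{|A_i|}\Big(\int_{A_i}|e|\Big)^2,\qquad S_K(F)=\sum_{i=2}^{N-1}d_i\{Q(u_i)-Q(u_{i-1})\}^2,$$
and $S_K=\sum_jS_K(F_j)$. Unlike $V_K$, the quantity $S_K$ is always finite.

Let $T_Ke$ be the least-squares polynomial of degree less than $K$ fitted to $e$ on $I_K=A_3\cup\dots\cup A_{N-2}$. The candidate estimators are $\hat\Delta_K=T_K\Delta_n$. They differ from the empirical $L$-moment estimator only in ignoring a fraction of order $K^{-2}$ of the ranks.

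For $\alpha\in(0,1)$, put
$$\varepsilon=5\sqrt{\log(8n/\alpha)/n},\qquad K_n=\lfloor\pi/(20\varepsilon)\rfloor,\qquad u^{\pm x}=\vartheta^{-1}\{\vartheta(u)\pm x\}.$$
Estimate the noise in $\hat\Delta_K$ by
$$\hat s_K=2\|W\|_{(K)},\qquad W(u)=\sum_j\{Q_{jn}(u^{+\varepsilon})-Q_{jn}(u^{-\varepsilon})\}.$$
Let $\hat K$ be the smallest minimizer over $K\le K_n$ of
$$\mathrm{crit}(K)=\hat s_K+\max_{K\le L\le K_n}\big(\|\hat\Delta_K-\hat\Delta_L\|-\hat s_K-\hat s_L\big)_+,$$
and set $\hat\Delta=\hat\Delta_{\hat K}$.

**Theorem 2 (Oracle Inequality).** *Suppose $K_n\ge1$. There is an absolute constant $C$ for which the following hold.*

1. *For every population with $\Delta\in L^2$, with probability at least $1-\alpha$,*
$$\|\hat\Delta-\Delta\|^2\le C\min_{K\le K_n}\{R_K^2(\Delta)+\varepsilon^2S_K\}.$$
2. *If the four variances are finite and $\alpha=n^{-4}$, then*
$$\mathbb E\|\hat\Delta-\Delta\|^2\le C\inf_{K\ge1}\Big\{R_K^2(\Delta)+\frac{\log n}{n}V_K\Big\}\le C\log n\cdot\mathcal O_n(P).$$

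The approximation term involves only the contrast, so all cancellation is retained. The marginals enter only through the noise term.

### 3.2 Selection by Estimated Risk

A natural alternative applies the rule in Section 4.2 of SFGW to contrasts. Let $\hat\theta_k$ be the contrast of the unbiased sample $L$-moments. Split each sample at random into halves, independently across cells, and multiply the two half-sample versions of $\hat\theta_k$. Let $M_k$ be the average of this product over any number of splits. The rule $\hat K_R$ minimizes
$$\hat R(K)=\sum_{k\le K}(\hat\theta_k^2-2M_k)\quad\text{over }K\le K_{\max}.$$

**Proposition 1 (Failure of Risk Estimation for Contrasts).** *Let the four samples be independent and Bernoulli$(1/2)$, so that $\Delta=0$ and $\mathcal O_n=1/n$. Let $n\to\infty$ through even values, with $K_{\max}\to\infty$ and $K_{\max}=o(\sqrt n)$. Then, for some $c>0$ and all large $n$,*
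$$\mathbb E\|\Delta_n\|^2\ge cn^{-1/2},\qquad \mathbb E\Big\|\sum_{k\le\hat K_R}\hat\theta_k\phi_k\Big\|^2\ge c\,K_{\max}/n.$$

A shared jump makes all coefficient errors nearly proportional to one random variable. When that variable is moderately large, every added coefficient looks like signal. Cavalier and Golubev (2006) describe a related instability in inverse problems.

## 4 The Value of the Spectrum

For $p\in(0,\infty]$, put $\gamma=\max\{1,4/p\}$. Let $\mathcal P(p,s,K_0)$ contain the populations, together with counterfactuals $Q_{11}^0$, such that:

- all five quantile functions have $L^p$ norm at most one;
- $\|\tau\|\le1$ and $R_k(\tau)\le k^{-s}$ for every $k\ge1$;
- $\mathcal L(1{:}K_0)$ holds.

Throughout this section we assume
$$p\ne4,\qquad s>\max\{0,1-\gamma/2\}.\tag{1}$$
For $p>4$, this asks for faster decay than the order $k^{-1/2}$ that moments alone provide (SFGW, Theorem 3).

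**Theorem 3 (Minimax Rate).** *Assume (1). Let $K_0\in\mathbb N\cup\{\infty\}$ if $p>2$, and let $K_0=\infty$ if $p\le2$. For $n\ge n_0(p,s)$,*
$$\inf_{\tilde\tau}\ \sup_{\mathcal P(p,s,K_0)}\mathbb E\|\tilde\tau-\tau\|^2\ \asymp\ K_0^{-2s}+n^{-2s/(2s+\gamma)},$$
*with constants depending only on $p$ and $s$.*

This has three implications.

- **Cancellation improves the rate.** With bounded outcomes, the plug-in estimator can have risk of order at least $n^{-1/2}$ at a zero effect. The attainable rate is $n^{-2s/(2s+1)}$.
- **Finitely many restrictions suffice.** For $p>2$, imposing of order $n^{1/(2s+\gamma)}$ restrictions is necessary and sufficient to match the rate under full quantile parallel trends.
- **The outcomes need not have $L$-moments.** Under quantile parallel trends, the effect is estimable at a polynomial rate even when $p<1$.

In Gaussian regression, adapting to unknown smoothness under integrated squared error costs nothing in rate. Here it costs a logarithm.

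**Theorem 4 (The Price of Adaptation).**

1. *There is $c>0$ such that, for all large $n$, every estimator has $\mathbb E\|\tilde\Delta-\Delta\|^2\ge c\log n\cdot\mathcal O_n(P)>0$ at some population with outcomes in $[-1,1]$.*
2. *Take $\alpha=n^{-4}$ and project $\hat\Delta$ onto the $L^2$ ball of radius $n$. For every $(p,s)$ satisfying (1), its maximal risk over $\mathcal P(p,s,\infty)$ is $O\{(\log n/n)^{2s/(2s+\gamma)}\}$.*
3. *Assume (1). Suppose that for some $\eta>0$ an estimator has risk $O(n^{-2s/(2s+\gamma)-\eta})$, uniformly over the members of $\mathcal P(p,s,\infty)$ with $\tau=0$. Then its maximal risk over $\mathcal P(p,s,\infty)$ is at least of order $(\log n/n)^{2s/(2s+\gamma)}$.*

Part 3 applies to any estimator that is rate-optimal, up to logarithms, at some higher smoothness.

## 5 Discussion and Conclusion

Regularity of the effect can replace regularity of the outcome distributions. On an interior range of ranks, the resulting problem is recovery from a band. On the full range, truncated $L$-moment expansions attain the minimax rate over the classes of Section 4. Under quantile parallel trends, the truncation level can be learned at the smallest possible cost.

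The results have limits. The general lower bound in Theorem 1 needs slopes of bounded variation and a floor on $b$, and its proof uses all four cells. Theorem 3 omits $p=4$, and it omits finite $K_0$ when $p\le2$. The adaptive estimator targets $\Delta$, so we claim adaptation for $\tau$ only under quantile parallel trends. The constants in the selection rule are conservative and would need calibration in practice.

---

# SUPPLEMENTARY MATERIAL

Appendix A contains five lemmas. Appendix B proves the results in the order in which they were stated.

## A Preliminary Lemmas

Write $w(u)=u(1-u)$, and let $P_l$ be the Legendre polynomial on $[-1,1]$. We use the following classical facts (Szegő, 1975; Tsybakov, 2009).

- $-(w\phi_k')'=k(k-1)\phi_k$ and $|\phi_k|\le\min\{\sqrt{2k-1},\,Cw^{-1/4}\}$. Also $|\phi_k(1/2)|\ge c$ for odd $k$.
- The product formula:
$$\frac1\pi\int_0^\pi P_l(\cos\vartheta\cos\vartheta'+\sin\vartheta\sin\vartheta'\cos\varphi)\,d\varphi=P_l(\cos\vartheta)P_l(\cos\vartheta').$$
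- Bernstein's inequality: a trigonometric polynomial $g$ of degree $m$ has $\|g'\|\le m\|g\|$ in both the $L^1$ and supremum norms.
- The Bretagnolle–Huber inequality: the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Also $\mathrm{KL}\le\log(1+\chi^2)$.

**Lemma 1 (Rank Shifts).** *Let $0<h\le a/2$ with $a<1/2$. Let $H$ fix $0$ and $1$, equal $u+h$ on $[a,1-a]$, and be linear on the two remaining intervals. For any quantile function $f$, the $\chi^2$ divergence of the law with quantile function $f\circ H$ from the law with quantile function $f$ is at most $8h^2/(3a)$.*

*Proof.* For uniform $U$, the divergence of $H(U)$ from $U$ is
$$\int_0^1\frac{du}{H'(u)}-1=\frac{2h^2/a}{1-h^2/a^2}\le\frac{8h^2}{3a}.$$
Applying $f$ cannot increase it. ∎

Next fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $A>0$ and $0<4h\le\ell\le v\le1/4$, put
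$$f(u)=A\{\Psi((u-v)/\ell)-1\},\qquad z=h/\sqrt v,\qquad K=\sqrt v/\ell.$$
In population $P^0$, all four cells and the counterfactual have quantile function $f$. In population $P^1$, replace $Q_{11}$ by $f\circ H$, where $H$ is as in Lemma 1 with $a=v/2$. Both populations satisfy quantile parallel trends. All their quantile functions have $L^p$ norm at most $A(2v)^{1/p}$.

**Lemma 2 (A Hidden Bump).** *The laws of the data satisfy $1+\chi^2(P^1,P^0)\le e^{6nz^2}$. The effect is zero under $P^0$. Under $P^1$ it is*
$$\delta(u)=(Ah/\ell)\,\psi((u-v)/\ell),$$
*where $\psi$ has integral one, support in $[-1/4,1]$, and derivatives of each order bounded uniformly in the parameters. Moreover,*
$$\|\delta\|^2\asymp A^2\sqrt v\,Kz^2,\qquad R_k(\delta)\le C_s\|\delta\|(K/k)^s\quad\text{for all }s>0,\ k\ge1.$$

*Proof.* The divergence bound follows from Lemma 1. We have $\delta=f(\cdot+h)-f$, so $\psi(x)=\int_0^1\Psi'(x+yh/\ell)\,dy$. This gives the properties of $\psi$ and the order of $\|\delta\|$.

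Let $\mathcal Dg=-(wg')'$. In the variable $x=(u-v)/\ell$,
$$\mathcal D=-K^2\,\partial_x\,\frac{w(v+\ell x)}{v}\,\partial_x.$$
The coefficient $w(v+\ell x)/v$ and its derivatives are bounded on $[-1/4,1]$. Hence $\|\mathcal D^m\delta\|\le C_mK^{2m}\|\delta\|$, and so $R_k(\delta)\le C_m\|\delta\|\min\{1,(K/k)^{2m}\}$. Take $2m\ge s$. ∎

The remaining lemmas use the cells of Section 3.1. Since $\sqrt w=\frac12\sin\vartheta$ and $du=\sqrt w\,d\vartheta$,
$$|A_i|\asymp d_i/K^2\ \text{ for all }i,\qquad \sqrt w\asymp d_i/K\ \text{ on }A_i\text{ for }2\le i\le N-1.\tag{2}$$
Write $A_i^*$ for the union of $A_i$ and its neighbors.

**Lemma 3 (Polynomial Fits).** *For any $e$ for which the terms are defined,*
$$\|T_Ke\|\le2\|e\|_{(K)},\qquad \|\Pi_Ke\|\le2\|e\|_{(K)}+K\int_{I_K^c}|e|.$$
*Consequently, $\|\hat\Delta_K-\Delta\|\le3R_K(\Delta)+2\|\Delta_n-\Delta\|_{(K)}$.*

*Proof.* Let $g$ have degree less than $K$. Then $\sup|g|\le K\|g\|$ and $\int wg'^2\le K^2\|g\|^2$. Since $|I_K^c|\le2\pi^2/N^2$, it follows that $\|g\|^2\le1.25\int_{I_K}g^2$.

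On a cell of $I_K$, the function $\sqrt w$ varies by a factor of at most $3/2$. Cauchy–Schwarz therefore gives
$$|A_i|\Big(\int_{A_i}|g'|\Big)^2\le\frac32\Big(\frac\pi N\Big)^2\int_{A_i}wg'^2.$$
Also $\sup_{A_i}|g|\le|A_i|^{-1/2}\|g\|_{L^2(A_i)}+\int_{A_i}|g'|$. Summing over the cells of $I_K$ yields $(\sum_i|A_i|\sup_{A_i}g^2)^{1/2}\le1.4\|g\|$. Thus
$$\int_{I_K}|eg|\le1.4\,\|e\|_{(K)}\|g\|.$$
Take $g=T_Ke$, for which $\int_{I_K}g^2=\int_{I_K}eg$, to obtain the first bound. Take $g=\Pi_Ke$ for the second. The last claim follows because $T_K$ reproduces $\Pi_K\Delta$ and $\|e\|_{(K)}\le\|e\|$. ∎

**Lemma 4 (Variances Control Spacings).** *For every $F$ with finite variance and every $K\ge1$,*
$$S_K(F)+K^2R_K^2(Q)\le C\,V_K(F),$$
*where $C$ is absolute.*

*Proof.* Put $m=\lceil K/2\rceil$, and define $G$ and the coefficients $a_k$ by
$$G=m^{-2}\Big\{\sum_{k\le m}(2k-1)P_{k-1}\Big\}^2=\sum_{k\le K}(2k-1)a_kP_{k-1}.$$
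Since $G\ge0$ and $\frac12\int_{-1}^1G=1$, every $a_k$ is at most one.

The sum in braces, evaluated at $\cos\beta$, has its maximum $m^2$ at $\beta=0$. By Bernstein's inequality applied twice, it is at least $m^2\{1-(m-1)^2\beta^2/2\}$. Hence $G(\cos\beta)\ge K^2/16$ for $|\beta|\le2/K$.

Let $J(x,y)=\sum_ka_k\phi_k(x)\phi_k(y)$. By the product formula, $J(x,y)$ is the average of $G(\cos\beta)$ over $\varphi\in[0,\pi]$. Here $\beta$ is the spherical distance between points with colatitudes $\vartheta(x),\vartheta(y)$ and longitudes $0,\varphi$. In particular, $J\ge0$ everywhere. Since
$$\beta\le|\vartheta(x)-\vartheta(y)|+\varphi\sin\vartheta(x),$$
we also have $J\ge cK^2/d_i$ on $A_i\times A_i$. Therefore
$$V_K(F)\ge\sum_{k\le K}a_k\sigma_k^2(F)\ge c\sum_{i=1}^N\frac{K^2}{d_i}\iint_{A_i\times A_i}(x\wedge y-xy)\,\nu(dx)\nu(dy).$$
For $2\le i\le N-1$, the integrand is at least $cd_i^2/K^2$. On the two end cells, apply Fubini's theorem. The result is
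$$V_K(F)\ge cS_K(F)+cK^2\Big[\int_{A_1}\{Q-Q(u_1)\}^2+\int_{A_N}\{Q-Q(u_{N-1})\}^2\Big].\tag{3}$$

Let $\bar Q$ interpolate $Q$ linearly at $u_1,\dots,u_{N-1}$ and be constant on the end cells. By (2) and (3),
$$\|Q-\bar Q\|^2\le CV_K(F)/K^2,\qquad \int w\bar Q'^2\le CS_K(F).$$
Finally, $R_K^2(\bar Q)\le K^{-2}\int w\bar Q'^2$ by Lemma 2 of SFGW with $s=1$. ∎

Represent each sample as $Q_j$ applied to uniform variables, so that $Q_{jn}(u)=Q_j(U_{j,(\lceil nu\rceil)})$. Let $E$ be the event that
$$|\vartheta(U_{j,(\lceil nu\rceil)})-\vartheta(u)|\le\varepsilon\quad\text{for all }j\text{ and }u.$$

**Lemma 5 (Noise Bounds).** *We have $\mathbb P(E)\ge1-\alpha$. For $K\le K_n$, on $E$,*
$$2\|\Delta_n-\Delta\|_{(K)}\le\hat s_K\le C\varepsilon\sqrt{S_K}.\tag{4}$$
*For $K\le K_n$, every sample $j$, and $1\le i\le N$,*
$$\Big\{\mathbb E\,\mathbf 1_E\Big(\int_{A_i}|Q_{jn}-Q_j|\Big)^2\Big\}^{1/2}\le n^{-1/2}\int_{A_i^*}\sqrt w\,d\nu_j.\tag{5}$$

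*Proof.* Bernoulli laws with parameters $x$ and $y$ have Hellinger affinity $\cos[\{\vartheta(x)-\vartheta(y)\}/2]$. Their Kullback–Leibler divergence is thus at least $\{\vartheta(x)-\vartheta(y)\}^2/4$. Chernoff's bound gives
$$\mathbb P\{|\vartheta(U_{(i)})-\vartheta(i/n)|>r\}\le2e^{-nr^2/4}.$$
The function $\vartheta$ changes by at most $\pi/\sqrt n$ on an interval of length $1/n$. A union bound now proves $\mathbb P(E)\ge1-\alpha$.

On $E$, both $Q_j(u)$ and $Q_{jn}(u)$ lie between $Q_{jn}(u^{-\varepsilon})$ and $Q_{jn}(u^{+\varepsilon})$. So, for $u\in I_K$,
$$|\Delta_n(u)-\Delta(u)|\le W(u)\le\sum_j\nu_j\big([u^{-2\varepsilon},u^{+2\varepsilon})\big).$$
Since $2\varepsilon\le\pi/N$, Fubini's theorem and (2) give $\int_{A_i}W\le C\varepsilon(d_i/K)\sum_j\nu_j(A_i^*)$. This proves (4).

For (5), note that $|Q_{jn}(u)-Q_j(u)|$ is the $\nu_j$-mass of the interval between $u$ and $U_{j,(\lceil nu\rceil)}$. On $E$, this interval lies in $A_i^*$ when $u\in A_i$. A given point $x$ belongs to it for a set of $u$ of length $|G_n(x)-x|$, where $G_n$ is the uniform empirical distribution function. Since $\mathbb E\{G_n(x)-x\}^2=w(x)/n$, Minkowski's inequality gives (5). ∎

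## B Proofs

### B.1 Proof of Theorem 1

**Part 1.** By Massart (1990), $\mathbb P(\sup|F_{jn}-F_j|>t)\le2e^{-2nt^2}=\alpha/4$. Outside these four events,
$$Q_j(u-t)\le Q_{jn}(u)\le Q_j(u+t),$$
and the same holds with $Q_j$ and $Q_{jn}$ interchanged. Hence $|\Delta_n-\Delta|\le\hat\rho\le\rho_P$ on $I$. Every curve of $\mathcal C$ within $t$ of $\Delta$ then lies in $\hat{\mathcal C}$. Every curve of $\hat{\mathcal C}$ is within $2\rho_P+t$ of $\Delta$.

**Part 2.** We write $g_1-g_0$ as the effect of a rank shift, and then divide the shifted function among the cells.

*Step 1: a difference equation.* Extend $g_0$ and $g_1$ to $\mathbb R$ as continuous functions that are constant on each side of $I$. Put $\delta=g_1-g_0$. Then $|\delta'|\le2M$ and $\mathrm{TV}(\delta')\le4M$. Let $h=\sqrt a\,t/5$, and define
$$r(u)=\delta(u)-\frac1h\int_u^{u+h}\delta,\qquad f(u)=\frac1h\int_0^u\delta+\sum_{i\ge1}r(u-ih).$$
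The sum is locally finite because $r$ has compact support. Telescoping gives
$$f(u+h)-f(u)=\delta(u).$$
For almost every $x$, $|r'(x)|$ is at most the variation of $\delta'$ on $[x,x+h]$. The intervals arising in the sum have disjoint interiors. Therefore
$$|f'|\le|\delta|/h+4M\quad\text{almost everywhere.}\tag{6}$$

*Step 2: the populations.* Put
$$f^\pm(u)=\int_0^u(f')_\pm\,\mathbf 1_{[2a,\,1-2a+h]},\qquad g^+(u)=g_0(0)+\int_0^u(g_0')_+,\qquad g^-(u)=\int_0^u(g_0')_-.$$
All four functions are continuous and nondecreasing. In both populations, set
$$Q_{11}=f^-+g^+,\qquad Q_{01}=f^++g^-.$$
In the first population, set $Q_{10}=f^-$ and $Q_{00}=f^+$. Its contrast is $g_0$.

In the second, set $Q_{10}=f^-\circ H$ and $Q_{00}=f^+\circ H$, with $H$ from Lemma 1. Its contrast at $u\in I$ is $g_0(u)+f(u+h)-f(u)=g_1(u)$.

*Step 3: the spread.* Fix $u\in I$. On $[u-2t,u+2t]\subset[a,1-a]$, the sum of the four slopes is at most $2\operatorname{ess\,sup}_{|x-u|\le3t}|f'(x)|+M$ in either population. By (6),
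$$\rho_P(u)\le4t\Big\{\frac{2(|\delta(u)|+6Mt)}h+9M\Big\}\le\frac{40|\delta(u)|+258Mt}{\sqrt a}\le b(u).$$
So both populations belong to $\mathcal P(\mathcal C,b)$.

*Step 4: testing.* Only two cells differ. By Lemma 1,
$$\mathrm{KL}\le\frac{16nh^2}{3a}=\frac8{75}\log\frac8\alpha<\log\frac1{4\alpha}.$$
The last step uses $\log(8/\alpha)\le6\log\{1/(4\alpha)\}$ for $\alpha\le1/8$. By the Bretagnolle–Huber inequality, the two errors of any test sum to more than $2\alpha$.

**Part 3.** The upper bound follows from part 1 and $t\le b$. For the lower bound, take a pair as in part 2. An estimator with error at most $r<d(g_0,g_1)/2$, with probability at least $1-\alpha$ under both populations, would give a test that contradicts part 2. ∎

### B.2 Proof of Corollary 1

For bounded outcomes, $\int_I\rho_P\le32Bt$. The upper bound follows from Theorem 1(1).

For the lower bound, use the construction above with $\int_I|\delta|\le Bh/2=\sqrt a\,Bt/10$. By (6), $0\le f^\pm\le B/2+6M$. Also $|g^\pm|\le M$. All outcomes therefore lie in $[-B,B]$, and Step 4 applies. ∎

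### B.3 Proof of Corollary 2

On a bounded Hölder ball, the standard interpolation inequalities give
$$\|g\|_\infty\le C\|g\|_1^{s/(s+1)},\qquad \|g\|_q\le\|g\|_1^{1/q}\|g\|_\infty^{1-1/q},$$
and, for $s>1$, $\|g'\|_\infty\le C\|g\|_\infty^{1-1/s}$. In the first model $\int_I\rho_P\le32t$, and in the second $\rho_P\le16t$. Theorem 1(1) then gives both upper bounds.

For the lower bounds, use Lemma 2 with $v=1/4$ and $h=cn^{-1/2}$. Choose $c$ small enough that the divergence is below $\log\{1/(4\alpha)\}$. The Hölder norm of $\delta$ is at most $CAh\ell^{-s-1}$.

In the first model, take $\ell=h^{1/(s+1)}$ and $A$ a small constant. Then $\|\delta\|_q\asymp h^{(s+1/q)/(s+1)}$.

In the second, take $\ell=h^{1/s}$ and $A$ a small multiple of $\ell$. The quantile functions are then 1-Lipschitz, and $\|\delta'\|_\infty\asymp h^{1-1/s}$.

In both cases, for large $n$, we have $4h\le\ell$ and the support of $\delta$ lies in $I$. ∎

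### B.4 Proof of Theorem 2

**Part 1.** Work on $E$, and write $R_K=R_K(\Delta)$. Lemmas 3 and 5 give $\|\hat\Delta_K-\Delta\|\le3R_K+\hat s_K$ for every $K\le K_n$. Since $R_K$ is nonincreasing, $\mathrm{crit}(K)\le6R_K+\hat s_K$.

Applying the definition of crit at the smaller of $K$ and $\hat K$ gives
$$\|\hat\Delta-\hat\Delta_K\|\le\mathrm{crit}(K)+\mathrm{crit}(\hat K)\le2\,\mathrm{crit}(K).$$
Hence $\|\hat\Delta-\Delta\|\le15R_K+3\hat s_K$, and (4) completes the proof.

**Part 2.** By Lemma 4, we may replace $S_K$ by $V_K$ in part 1. For $K>K_n$, Lemma 4 also gives
$$R_{K_n}^2\le CV_{K_n}/K_n^2\le C\varepsilon^2V_K,$$
and $V_{K_n}\le V_K$. So on $E$ the bound holds with the infimum taken over all $K\ge1$.

It remains to treat $E^c$. Let $\mu_j$ be the mean of $F_j$. The ranks in $I_{K_n}$ are at distance at least $\varepsilon^2>2/n$ from both endpoints. On $I_{K_n}$, therefore, $|Q_{jn}-\mu_j|$ is at most the second largest of the values $|Y_{ji}-\mu_j|$. The fourth power of that value is at most
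$$\sum_{i\ne l}(Y_{ji}-\mu_j)^2(Y_{jl}-\mu_j)^2,$$
which has mean at most $n^2V_1^2$.

Since $T_K$ reproduces constants, Lemma 3 gives $\mathbb E\|\hat\Delta-\Delta\|^4\le Cn^2V_1^2$. By Cauchy–Schwarz and $\mathbb P(E^c)\le n^{-4}$, the event $E^c$ contributes at most $CV_1/n$ to the risk. ∎

### B.5 Proof of Proposition 1

The variance of $Q_{11,n}(u)$ is bounded below for $|u-1/2|\le n^{-1/2}$. Independence of the samples then gives the first bound.

For the second, consider a Bernoulli$(1/2)$ sample of size $m\in\{n/2,n\}$. The Hoeffding expansion in the proof of Corollary 3 of SFGW reads
$$\hat\lambda_k^*-\lambda_k^*=\phi_k(\tfrac12)(\bar Y-\tfrac12)+\xi_k,\qquad \mathbb E\xi_k^2=\sum_{r=2}^k\frac{\phi_k^{(r-1)}(1/2)^2}{4^r\,r!\,m(m-1)\cdots(m-r+1)}.$$
Differentiating the Legendre equation at the midpoint, and using $P_l'(0)=lP_{l-1}(0)$, gives $|\phi_k^{(r)}(1/2)|\le C(2k)^r$. Thus $\mathbb E\xi_k^2\le Ck^2/n^2=o(1/n)$, uniformly in $k\le K_{\max}$.

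Let $Z$ be the difference-in-differences of the sample means. Let $Z\pm Z_b$ be its half-sample versions in split $b$, and let $T$ be the average of the $Z_b^2$. Put $\Lambda_K=\sum_{k\le K}\phi_k(1/2)^2\asymp K$. By Cauchy–Schwarz, uniformly in $K\le K_{\max}$,
$$\hat R(K)=\Lambda_K(2T-Z^2)+o_P(K_{\max}/n),\qquad \sum_{k\le K}\hat\theta_k^2=\Lambda_KZ^2+o_P(K_{\max}/n).$$

Given the data, $T$ has mean at most $1/(n-1)$. So $nT\le3$ with conditional probability at least $1/2$. Also $\sqrt nZ$ is asymptotically standard normal. The event $\{nZ^2\ge7,\ nT\le3\}$ therefore has probability bounded away from zero.

On this event, $Z^2-2T\ge1/n$. Outside a further event of vanishing probability, the minimizer then has $\Lambda_{\hat K_R}\ge\Lambda_{K_{\max}}/2$, and its loss is at least $cK_{\max}/n$. ∎

### B.6 Proof of Theorem 3

**Upper bound.** Monotonicity and the moment bound give $|Q_j(u)|\le\min\{u,1-u\}^{-1/p}$. Among the cells with $2\le i\le N-1$, those with $2^l\le d_i<2^{l+1}$ thus have total $\nu_j$-mass at most $C(K/2^l)^{2/p}$. Since $p\ne4$,
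$$S_K\le C\sum_{1\le2^l\le N}2^l(K/2^l)^{4/p}\le CK^\gamma.\tag{7}$$
Take $\alpha=n^{-4}$ and $K=\min\{K_0,\lceil n^{1/(2s+\gamma)}\rceil\}$. By (1), $2s+\gamma>2$, so $K\le K_n$ for large $n$. From (2), (5) and (7),
$$\mathbb E\,\mathbf 1_E\|\Delta_n-\Delta\|_{(K)}^2\le CK^\gamma/n.$$

If $K_0=\infty$, use $\hat\Delta_K$. By Lemma 3, the event $E$ contributes at most $C(K^{-2s}+K^\gamma/n)$ to its risk.

If $p>2$, use $\Pi_K\Delta_n$, and note that $\Pi_K\Delta=\Pi_K\tau$. Lemma 3 now has the additional term $K\int_{I_K^c}|\Delta_n-\Delta|$. By (5), its root mean square on $E$ is at most
$$\frac{CK}{\sqrt n}\sum_j\int_{\{w\le C/K^2\}}\sqrt w\,d\nu_j\le\frac{CK}{\sqrt n}\sum_{2^l\ge cK}2^{-l+2l/p}\le\frac{CK^{2/p}}{\sqrt n}.$$
So the same bound holds.

In both cases, project the estimator onto the unit ball. This cannot increase the error, and $E^c$ then contributes at most $4n^{-4}$.

**Lower bound from sampling.** For small $z>0$, apply Lemma 2 with
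$$K=z^{-2/(2s+\gamma)},\qquad v=\begin{cases}1/4,&p>4,\\K^{-2},&p<4,\end{cases}\qquad A=c\,v^{-1/p},\tag{8}$$
and with $\ell=\sqrt v/K$ and $h=z\sqrt v$. These choices are admissible because $Kz\to0$ as $z\to0$. They give
$$\|\delta\|^2\asymp c^2K^\gamma z^2=c^2K^{-2s}.$$
For a small constant $c$, both populations lie in $\mathcal P(p,s,\infty)\subset\mathcal P(p,s,K_0)$. With $z=n^{-1/2}$, their Kullback–Leibler divergence is at most $6$. The minimax risk is therefore at least of order $\|\delta\|^2\asymp n^{-2s/(2s+\gamma)}$.

**Lower bound from identification.** Let $K_0<\infty$, so that $p>2$, and put $K=\max\{K_0,2\}$. We will construct a polynomial $\tau$ of degree less than $5K$ such that
$$\Pi_K\tau=0,\qquad \|\tau\|\asymp cK^{-s},\qquad \|Q\|_p+\|\tau\|_p\le Cc,\quad\text{where }Q(u)=-\int_u^1|\tau'|.$$
This suffices. Give all four observed cells the quantile function $Q$. Both $Q$ and $Q-\tau$ are nondecreasing. For small $c$, both are admissible counterfactuals in $\mathcal P(p,s,K_0)$. Their effects are $0$ and $\tau$, and the data have the same law under both.

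Write $\vartheta=\vartheta(u)$, and let
$$\Phi(\vartheta)=\Big\{\frac{\sin(K\vartheta/2)}{K\sin(\vartheta/2)}\Big\}^2.$$
This is an even trigonometric polynomial of degree $K-1$. It satisfies $0\le\Phi\le\Phi(0)=1$ and $\Phi(\vartheta)\le C(1+K|\vartheta|)^{-2}$ on $[-\pi,\pi]$.

*Case $p>4$.* Put
$$g(u)=\phi_{4K+1}(u)\{\Phi(\vartheta-\pi/2)+\Phi(\vartheta+\pi/2)\}.$$
The factor in braces is a polynomial in $u$ of degree less than $K$, so $\Pi_Kg=0$. The bound $|\phi_k|\le Cw^{-1/4}$ gives $\|g\|^2\le C/K$ and $\int|g|\,d\vartheta\le C/K$. By Bernstein's inequality, $\mathrm{TV}(g)\le C$. Also $|g(1/2)|\asymp1$, and
$$g(1/2)^2\le\|g\|^2\sum_{k\le5K}\phi_k(1/2)^2\le CK\|g\|^2.$$
Hence $\|g\|^2\asymp1/K$. Since $s>1/2$, the choice $\tau=cK^{1/2-s}g$ has the required properties.

*Case $2<p<4$.* Put $g(u)=P_{3K}(1-2u)\Phi(\vartheta)^2$. Again $\Pi_Kg=0$. The decay of $\Phi$ gives $\|g\|\le C/K$, while $1=g(0)\le5K\|g\|$. By Bernstein's inequality, $|dg/d\vartheta|\le CK(1+K\vartheta)^{-2}$. So
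$$|g(u)|+\int_u^1|g'|\le C(1+K\vartheta)^{-1},$$
and the right side has $L^p(0,1)$ norm at most $CK^{-2/p}$. Since $s>1-2/p$, the choice $\tau=cK^{1-s}g$ has the required properties. ∎

### B.7 Proof of Theorem 4

**Part 2.** Combine Theorem 2(1) with (7), taking $K\asymp(n/\log n)^{1/(2s+\gamma)}$. This $K$ is at most $K_n$ for large $n$. After projection, the exceptional event contributes $O(n^2\cdot n^{-4})$.

**Parts 1 and 3.** We use the change-of-measure argument of Lepski (1990) and Brown and Low (1996). For the pair in Lemma 2, let $r_0$ be the risk of an estimator at $P^0$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb P_{P^1}\{\|\tilde\Delta\|\ge\|\delta\|/2\}^2\le e^{6nz^2}\,\frac{4r_0}{\|\delta\|^2}.\tag{9}$$
Whenever the right side is at most $1/4$, the risk at $P^1$ is at least $\|\delta\|^2/8$.

For part 1, take $A=1$, $v=1/4$, $K=n^{1/4}$ and $6nz^2=\frac18\log n$. Then $\|\delta\|^2\asymp K\log n/n$.

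We have $0<\mathcal O_n(P^0)\le1/n$. For Lipschitz $Q$, Parseval's identity gives $\sum_k\sigma_k^2(F)=\int wQ'^2$, so $0<\mathcal O_n(P^1)\le CK/n$.

If $r_0\ge\log n/n$, the claim holds at $P^0$. Otherwise the right side of (9) is $O(n^{-1/8})$, and the claim holds at $P^1$.

For part 3, use (8) with $6nz^2=\frac\eta2\log n$. Then $\|\delta\|^2\asymp(\log n/n)^{2s/(2s+\gamma)}$, and the right side of (9) is $O(n^{-\eta/2})$. The risk at $P^1$ is therefore at least of the stated order. ∎
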